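# On High-Probability Regret in Sparse and Low-Variation Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial bandit problem with $K$ arms becomes much easier when its loss vectors are sparse, predictable or nearly constant. The number of arms then enters the leading term of the regret only through a logarithm. Such guarantees are known in expectation, against a comparator fixed in advance, and Neu (2015) asked for adaptive bounds that hold with high probability. The obstacle is that the learner must estimate quantities of both signs. Even when a single arm pays a reward in each round, we know of no earlier high-probability bound below order $\sqrt{KT}$.

We remove this obstacle using the signed estimator that Hutton, Melrod and Shao (2026) designed for online strategic classification. Against any adaptive adversary, our algorithm has regret $O(\sqrt{\lambda Q_T}+K\lambda\log T)$ with probability $1-\delta$. Here $Q_T$ is the quadratic variation of the losses, which need not be known, and $\lambda=O(\log(K/\delta)+\log\log T)$. The same bound holds with $Q_T$ replaced by the squared error of any sequence of hints. For bandit multiclass classification with a finite class $\mathcal H$, we obtain regret $\tilde O(\sqrt T+|\mathcal H|)$ with high probability.

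We also prove a matching lower bound. For $s$-sparse gains or signed losses, with $\Lambda=\log(1/\delta)$ and $\delta$ at most a constant multiple of $1/(K+\log T)$, the optimal regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt{sT\Lambda}+K\Lambda\log\big(e+\tfrac{T}{K\Lambda}\big)\Big\}\Big).$$

## 1 Introduction

In the adversarial bandit problem, a learner repeatedly picks one of $K$ arms and sees only the loss of that arm (Auer et al., 2002). The worst-case regret over $T$ rounds has order $\sqrt{KT}$. Many applications are far from the worst case. A user is interested in only a few of many products, and an image has one correct label out of thousands.

A line of work shows how much can be saved on such sequences. Hazan and Kale (2011a) bounded the regret in terms of the quadratic variation $Q_T$, and conjectured that $\tilde O(\sqrt{Q_T})$ is achievable (Hazan and Kale, 2011b). Rakhlin and Sridharan (2013) studied losses that are close to given hints, and Kwon and Perchet (2016) studied sparse ones. Bubeck, Cohen and Li (2018) proved the conjectured rate, and the rate $\sqrt{sT\log K}$ for $s$-sparse losses of either sign, up to additive terms $\tilde O(K)$. Erez et al. (2024) carried this to bandit multiclass classification.

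These results control the expected regret against a fixed comparator. Regret can be negative, so they do not bound its tail. They also do not compete with the arm that turns out to be best when the losses react to the learner.

The standard route to both stronger guarantees is implicit exploration (Kocák et al., 2014; Neu, 2015). Neu observed that his analysis needs deterministic parameters. He left open whether adaptive bounds, namely first-order bounds and those of Hazan–Kale and Rakhlin–Sridharan, can be proved with high probability. The first-order case was settled by Lykouris et al. (2018) and Lee et al. (2020), with bounds that keep $K$ under the square root. We address the other two cases at their optimal rate.

> **Can the $\tilde O(\sqrt{Q_T}+K)$ bound, and its analogue for hints, hold with high probability against adaptive adversaries?**

The simplest unresolved instance is that of sparse rewards. For sparse *nonnegative losses*, Neu's analysis already gives $O(\sqrt{sT\log(K/\delta)})$. It does not apply to sparse *gains*, because turning gains into nonnegative losses destroys their sparsity.

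> **What is the optimal high-probability regret for sparse gains?**

We answer the first question affirmatively (Theorems 1 and 2). The algorithm needs only $T$ and $\delta$. We answer the second up to a constant factor, simultaneously in $K$, $s$, $T$ and $\delta$, once $\delta=O(1/(K+\log T))$ (Corollary 6). In particular, the additive term must be a *product* of the number of arms, $\log(1/\delta)$ and a logarithm of the horizon, even for $s=1$.

The main tool comes from strategic classification. Hutton, Melrod and Shao (2026) shift the loss so that it vanishes on most outcomes, which makes it signed. They then estimate it by importance weighting with a correction in the denominator that has the sign of the loss. Their denominator stays positive because their problem has an all-positive classifier that reveals every loss at once. Bandits have no such action, and most of our work goes into doing without it.

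### 1.1 Related work

**Adaptive bounds in expectation.** Our regularizer, entropy plus a log-barrier, is that of Bubeck et al. (2018), also used by Erez et al. (2024). Hints enter as in Rakhlin and Sridharan (2013) and Wei and Luo (2018). Ito (2021) learns hints from the observed losses, and Tsuchiya et al. (2023) adapt to unknown sparsity. Our learning rate follows the self-tuning principle of de Rooij et al. (2014). Sampling from a perturbed iterate to gain a negative term appears in Bubeck et al. (2019).

**Biased estimators.** Auer et al. (2002) and Audibert and Bubeck (2010) use optimistic estimates of gains together with forced exploration of every arm. The logarithmic estimate of the latter is a close relative of the one used here. Recent high-probability results for $m$-set bandits (Bacchiocchi et al., 2026) and linear bandits on the ball (Mayo, 2026) concern worst-case rates.

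**Negative regret terms.** Agarwal et al. (2017) showed that a log-barrier can buy a negative term proportional to the largest inverse probability of the comparator. Foster et al. (2020) obtain a similar effect by adding bonuses to the losses. Lee et al. (2020), the closest earlier work, use such a term to cancel the deviation of an *unbiased* estimator. The barrier must then pay for the whole variance, which puts $K$ under the square root. In our algorithm the signed correction pays for the variance, so a barrier of logarithmic weight suffices.

**Lower bounds.** We use the high-probability lower bound of Gerchinovitz and Lattimore (2016) for the square-root term. Our construction for the additive term lets an arm turn good in one of several geometrically growing windows, a device used by Auer and Chiang (2016).

## 2 Model

### 2.1 Bandits with experts and hints

There are $K\ge2$ actions, $N\ge2$ experts and $T\ge2$ rounds. In round $t$, expert $i$ recommends the action $h_t(i)\in[K]$. The *$K$-armed bandit* is the case $N=K$ and $h_t(i)=i$. Losses are vectors $\ell_t\in[-1,1]^K$, so a gain is a negative loss. Before acting, the learner holds a *hint* $m_t\in[-1,1]^K$. It may be supplied from outside, computed from the past, or set to zero.

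**Definition (Measures of difficulty).** The *shifted loss* is $d_t:=\ell_t-m_t$. The *hint error* and the *quadratic variation* are
$$V_T:=\sum_{t=1}^T\|d_t\|_2^2,\qquad Q_T:=\sum_{t=1}^T\|\ell_t-\bar\ell\|_2^2,\qquad\text{where }\bar\ell:=\frac1T\sum_{t=1}^T\ell_t .$$
A sequence is *$s$-sparse* if every $\ell_t$ has at most $s$ nonzero entries. It is a sequence of *gains* if every $\ell_t$ lies in $[-1,0]^K$.

### 2.2 Regret against adaptive adversaries

> **Protocol 1.** For $t=1,\dots,T$:
> 1. Knowing the history, the adversary chooses $h_t$ and $\ell_t$. The hint $m_t$ is fixed.
> 2. The learner sees $h_t$ and $m_t$, and draws an action $a_t$ from a distribution $\pi_t$.
> 3. The learner incurs and observes $\ell_t(a_t)$.

Let $L_T(i):=\sum_t\ell_t(h_t(i))$. The regret is the random variable
$$\mathfrak R_T:=\sum_{t=1}^T\ell_t(a_t)-\min_{i\in[N]}L_T(i).$$
The quantities $V_T$ and $Q_T$ are random too, and our bounds use their realized values.

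Let $\mathcal G_t$ be the $\sigma$-field of everything determined before $a_t$ is drawn, including $\ell_t$, and let $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal G_t]$. Logarithms are natural unless a base is shown. For $\delta\in(0,1)$, put
$$J:=\lceil\log_2(16T)\rceil,\qquad \lambda:=\log(2NJ/\delta).$$
For $x>0$, let $\lfloor x\rfloor_2$ be the largest integer power of two that is at most $x$.

## 3 Overview of Results

### 3.1 Predictable and low-variation losses

Our main upper bound is the following.

**Theorem 1.** *For every adaptive adversary and every choice of hints, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathfrak R_T\le 111\sqrt{\lambda V_T}+728\,N\lambda\log\Big(e+\frac{T}{N\lambda}\Big).$$

If $T<N\lambda$, every learner satisfies this bound, because $\mathfrak R_T\le2T$. We therefore describe the algorithm for $T\ge N\lambda$.

**Prior work.** Suppose a number $d$ of unknown sign is observed with probability $\pi$. Hutton et al. (2026), for whom $d\in\{-1,0,1\}$, estimate it by
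$$\widehat d=\mathbf 1\{\text{observed}\}\,\frac{d}{\pi+\gamma d}.$$
As long as $|\gamma d|\le\pi/2$, this estimator satisfies $\mathbb E\,e^{\gamma(\widehat d-d)}\le1$, and its bias has order $\gamma d^2/\pi$. The bias is quadratic in $d$, which is what a bound in terms of $V_T$ requires.

They enforce the condition on $\pi$ by playing their revealing classifier with probability $2\gamma$, at total cost $O(\gamma T)$. In a bandit, every arm would have to be explored at this rate. That costs $\gamma KT$ and brings back $\sqrt{KT}$.

**Our approach.** We let the probability $p_t(i)$ of an expert become small, and shrink its parameter $\gamma_t(i)$ along with it. The cumulative estimation error of expert $i$ then acquires a term of order $\lambda/\min_tp_t(i)$, which can be as large as $T$.

We cancel this term by crediting the expert with a bonus whenever its probability reaches a new minimum. A bonus of size $\lambda/p$ is granted when the expert has probability $p$, so it costs the learner only $O(\lambda)$. The total cost is $O(\lambda)$ per expert and per halving of its smallest probability. A log-barrier of weight $O(\lambda)$ keeps the iterates stable under the bonuses and the negative estimates.

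**Sampling noise of the hints.** Even with perfect hints, the realized value $m_t(a_t)$ fluctuates around its mean. This noise is invisible in expectation, and $V_T$ does not control it. We tilt the sampling distribution slightly toward actions with smaller hints. The resulting gain is proportional to the variance of the noise and absorbs it.

> **Algorithm 1 (Signed-FTRL).** Let $\Omega$ be the set of distributions $p$ on $[N]$ with $p(i)\ge\lambda/T$ for all $i$. Set $\beta_1=4$ and $r_0(i)=N$. For $t=1,\dots,T$:
>
> 1. **Weights.** With $\mu_t(i):=m_t(h_t(i))$, let
> $$p_t:=\arg\min_{p\in\Omega}\Big\langle p,\ \mu_t+\sum_{u<t}z_u\Big\rangle+\psi_t(p),$$
> $$\psi_t(p):=\beta_t\sum_ip(i)\log(Np(i))+128\lambda\sum_i\log\frac1{Np(i)} .$$
> 2. **Sampling.** Let $P_t(a):=\sum_{i:h_t(i)=a}p_t(i)$, $\ \nu_t(a):=m_t(a)-\langle P_t,m_t\rangle$ and $\kappa_t:=\lfloor1/\beta_t\rfloor_2$. Draw $a_t$ from
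> $$\pi_t(a):=P_t(a)\,(1-\kappa_t\nu_t(a)),$$
> and observe $D_t:=d_t(a_t)$.
> 3. **Estimator.** Let $\theta_t(i):=\min\{1/\beta_t,\ p_t(i)/8\}$, $\ \gamma_t(i):=\lfloor\theta_t(i)\rfloor_2$ and
> $$\widehat d_t(i):=\frac{D_t}{\pi_t(a_t)+\gamma_t(i)D_t}\ \text{ if }h_t(i)=a_t,\qquad \widehat d_t(i):=0\ \text{ otherwise}.$$
> 4. **Bonus.** Let $r_t(i):=\max\{r_{t-1}(i),\,1/p_t(i)\}$ and $b_t(i):=32\lambda\,(r_t(i)-r_{t-1}(i))$. Set $z_t:=\mu_t+\widehat d_t-b_t$.
> 5. **Tuning.** Let $\omega_t:=\min\{1/P_t(a_t),\ \beta_t\}$ and $\beta_{t+1}:=\beta_t+\omega_tD_t^2/(\lambda\beta_t)$.

**Proof (sketch).** The parameters $\gamma_t(i)$ take at most $J$ values, and each value has its own supermartingale. Summing the resulting bounds gives a geometric series, whose large part the bonuses cancel. Hence $\sum_tz_t(i)\le L_T(i)+O(\lambda\beta_T+\lambda N)$ for all experts at once.

The bias and stability cost of the estimator in round $t$ are both $O(\lambda(\beta_{t+1}-\beta_t))$. The regret is therefore $O(\lambda\beta_{T+1})$, plus the cost of the barrier and the bonuses. Finally, $\lambda\beta_{T+1}^2$ is essentially a truncated importance-weighted estimate of $V_T$, and the truncation makes it concentrate. Appendix A.1 has the full proof.

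To obtain a variation bound, the learner builds its own hints. In the $K$-armed bandit, let
$$m_t(a):=\frac{\sum_{u<t:\,a_u=a}\omega_u\,\ell_u(a)}{\sum_{u<t:\,a_u=a}\omega_u},\tag{1}$$
with $m_t(a):=0$ until arm $a$ has been played. No rounds are set aside for estimating the mean.

**Theorem 2.** *In the $K$-armed bandit, for every adaptive adversary, with probability at least $1-\delta$, Algorithm 1 with the hints (1) satisfies*
$$\mathfrak R_T=O\Big(\sqrt{\lambda Q_T}+K\lambda\log\big(e+\tfrac T{K\lambda}\big)\Big).$$

The proof is in Appendix A.2. Taking $\delta=1/T$ and applying Jensen's inequality gives
$$\mathbb E[\mathfrak R_T]=O\big(\sqrt{\mathbb E[Q_T]\log T}+K\log^2T\big),$$
where the best arm is chosen inside the expectation.

### 3.2 Sparse losses

#### 3.2.1 Upper Bounds

With zero hints, an $s$-sparse sequence has $V_T\le sT$. Theorem 1 therefore gives the following.

**Corollary 3.** *In the $K$-armed bandit with $s$-sparse losses, Algorithm 1 has regret $O\big(\sqrt{sT\lambda}+K\lambda\log(e+T/(K\lambda))\big)$ with probability at least $1-\delta$. It does not need to know $s$.*

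In bandit multiclass classification, the experts are the members of a finite class $\mathcal H$, the actions are labels, and $\ell_t(a)=\mathbf 1\{a\ne y_t\}$. With the all-ones hint, $d_t$ has a single nonzero entry, equal to $-1$. Hence $V_T=T$.

**Corollary 4.** *In bandit multiclass classification, for every adaptive adversary and any number of labels, Algorithm 1 has regret $O(\sqrt{T\lambda}+|\mathcal H|\lambda\log T)$ with probability at least $1-\delta$.*

Exp4.P gives $O(\sqrt{KT\log(|\mathcal H|/\delta)})$ for this problem (Beygelzimer et al., 2011). Running whichever algorithm has the smaller bound attains the minimax rate $\tilde\Theta(\min\{|\mathcal H|+\sqrt T,\sqrt{KT\log|\mathcal H|}\})$ of Erez et al. (2024) with high probability.

**Remark on strategic classification.** With zero hints, the learner can act by drawing an expert from $p_t$, and it uses $h_t$ only when $D_t\ne0$. In the model of Hutton et al. (2026), let the two actions be the two predictions, with their shifted loss: $y_t$ for the negative prediction and $0$ for the positive one. A negative prediction reveals the agent's original features, and hence $h_t$. So Theorem 1 gives a high-probability version of the $\tilde O(\sqrt T+|\mathcal H|)$ bound that they note for proper learners.

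#### 3.2.2 Lower Bound

Both terms of Corollary 3 are needed, even against an oblivious adversary. Write $\Lambda:=\log(1/\delta)$.

**Theorem 5.** *There are constants $c,\delta_0>0$ with the following property. Let $1\le s\le K$ and $\delta\le\delta_0$. Suppose a learner for the $K$-armed bandit satisfies $\Pr[\mathfrak R_T>B]\le\delta$ on every fixed sequence of $s$-sparse gains. Then*
$$B\ge c\,\min\Big\{T,\ \sqrt{sT\Lambda}+K\Lambda\log\big(e+\tfrac T{K\Lambda}\big)\Big\}.$$

**Construction.** A fair coin is tossed in every round. On heads, arm 1 pays $1/8$. In the *base* environment, nothing else is ever paid. In a *planted* environment, one other arm pays $1$ on tails during one time window, and all payments stop when that window ends. The windows double in length. At most one arm pays in any round.

**Proof (sketch).** Once the windows are longer than a constant multiple of $B+\Lambda$, missing a planted arm makes the regret exceed $B$. Each pull of that arm misses it with probability $1/2$. So in the base environment the learner must pull a typical arm $\Omega(\Lambda)$ times in a typical window. Each such pull costs a constant on average, and there are about $\log(T/B)$ windows. Appendix B gives the details and the square-root term.

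If $\delta\le1/(K+\log T)$, then $\Lambda\le\lambda=O(\Lambda)$. Corollary 3, the bound $\mathfrak R_T\le2T$ and Theorem 5 then determine the optimal rate.

**Corollary 6.** *Let $\delta\le\min\{\delta_0,\,1/(K+\log T)\}$. The smallest regret that can be guaranteed with probability $1-\delta$ on $s$-sparse sequences is*
$$\Theta\Big(\min\Big\{T,\ \sqrt{sT\Lambda}+K\Lambda\log\big(e+\tfrac{T}{K\Lambda}\big)\Big\}\Big).$$
*This holds for gains and for signed losses, and for oblivious and adaptive adversaries.*

For larger $\delta\le\delta_0$, the upper bound has $\lambda$ where the lower bound has $\Lambda$, and we do not close this logarithmic gap. Sparse sequences have $Q_T\le sT$, so Theorem 5 also shows that both terms of Theorem 2 are needed.

## Appendix A. Proofs of Section 3.1

### A.1 Proof of Theorem 1

Assume $T\ge N\lambda$, so that $\Omega$ is nonempty. Note that $\lambda\ge\max\{1,\log N\}$. Write
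$$\Gamma:=\log\frac T{N\lambda},\qquad \Delta_t:=\beta_{t+1}-\beta_t,\qquad H_t:=\{i:h_t(i)=a_t\},\qquad Z_t:=\sum_{u\le t}z_u .$$
When the round is clear, $P$, $\pi$ and $\nu$ stand for $P_t(a_t)$, $\pi_t(a_t)$ and $\nu_t(a_t)$. We use four consequences of the definitions.

**(F1)** We have $1\le\omega_t\le\beta_t$ and $0\le\lambda\Delta_t=\omega_tD_t^2/\beta_t\le4$. Hence $\beta_t$ is nondecreasing and $4\le\beta_t\le4t$. Since $p_t(i)\ge1/T$, both $\kappa_t$ and $\gamma_t(i)$ lie in $\{2^{-1},\dots,2^{-J}\}$. They are $\mathcal G_t$-measurable.

**(F2)** We have $|\kappa_t\nu_t(a)|\le1/2$ and $\sum_aP_t(a)\nu_t(a)=0$. Hence $\pi_t$ is a distribution, and $P_t/2\le\pi_t\le3P_t/2$.

**(F3)** If $h_t(i)=a$, then $|\gamma_t(i)d_t(a)|\le p_t(i)/4\le\pi_t(a)/2$. So for $i\in H_t$, the denominator of $\widehat d_t(i)$ is at least $\pi/2\ge P/4$, and
$$|\widehat d_t(i)|\le4|D_t|/P\le8/p_t(i).$$

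**(F4)** For $i\in H_t$, we have $\gamma_t(i)\le\theta_t(i)\le\min\{1/\beta_t,P\}=P\omega_t/\beta_t$. Since $\sum_{i\in H_t}p_t(i)=P$,
$$\sum_{i\in H_t}p_t(i)\,\theta_t(i)\,\frac{D_t^2}{P^2}\le\frac{\omega_tD_t^2}{\beta_t}=\lambda\Delta_t .$$

**Overview of the proof.** Step 1 gives a concentration inequality that allows random parameters. Steps 2 and 3 compare the vectors $z_t$ with the true losses of the experts and of the learner. Step 4 bounds the regret on the vectors $z_t$. Step 5 supplies the estimate needed to control $\beta_{T+1}$.

**Step 1.** Random parameters are handled by treating each of their values separately.

**Lemma 7.** *Let $g_t\in\{2^{-1},\dots,2^{-J}\}$ be $\mathcal G_t$-measurable. Let $X_t$ be determined by the end of round $t$, with $\mathbb E_te^{g_tX_t}\le1$. Then with probability at least $1-Je^{-\lambda}$,*
$$\sum_{t=1}^TX_t\le\frac{2\lambda}{\min_tg_t}.$$

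*Proof.* For $k\in[J]$, let $Y_k:=\sum_t\mathbf 1\{g_t=2^{-k}\}X_t$. Conditioning round by round gives $\mathbb E\exp(2^{-k}Y_k)\le1$. By Markov's inequality and a union bound, with the stated probability $Y_k\le2^k\lambda$ for every $k$. Also $Y_k=0$ whenever $2^k>1/\min_tg_t$. Summing over the remaining $k$ proves the claim. ∎

**Step 2.** The next lemma is the exponential moment bound of Hutton et al. (2026), extended to real values.

**Lemma 8.** *For all $t$ and $i$, $\ \mathbb E_t\exp\big(\gamma_t(i)\,[\widehat d_t(i)-d_t(h_t(i))]\big)\le1$.*

*Proof.* Put $a=h_t(i)$, $\gamma=\gamma_t(i)$ and $x=\gamma d_t(a)/\pi_t(a)$. By (F3), $|x|\le1/2$. If $a_t=a$, then $\gamma\widehat d_t(i)=x/(1+x)\le\log(1+x)$. Otherwise $\widehat d_t(i)=0$. Therefore
$$\mathbb E_te^{\gamma\widehat d_t(i)}\le1+\pi_t(a)x=1+\gamma d_t(a)\le e^{\gamma d_t(a)}.\qquad∎$$

**Lemma 9.** *With probability at least $1-NJe^{-\lambda}$, every expert $i$ satisfies*
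$$Z_T(i)\le L_T(i)+4\lambda\beta_T+32\lambda N.$$

*Proof.* For every $t$,
$$1/\gamma_t(i)\le2\max\{\beta_t,\,8/p_t(i)\}\le2\beta_T+16r_T(i).$$
By Lemmas 7 and 8 and a union bound over the experts, with the stated probability
$$\sum_t\big[\widehat d_t(i)-d_t(h_t(i))\big]\le4\lambda\beta_T+32\lambda r_T(i)\qquad\text{for all }i.$$
Now use $\sum_tb_t(i)=32\lambda(r_T(i)-N)$ and $\mu_t(i)+d_t(h_t(i))=\ell_t(h_t(i))$. ∎

Under the learner's own distribution, the bonuses are small.

**Lemma 10.** *We have $0\le p_t(i)b_t(i)\le32\lambda$ and $\sum_t\langle p_t,b_t\rangle\le32\lambda N\Gamma$.*

*Proof.* If $b_t(i)\ne0$, then $r_t(i)=1/p_t(i)$. So in every case
$$p_t(i)b_t(i)=32\lambda\Big(1-\frac{r_{t-1}(i)}{r_t(i)}\Big)\le32\lambda\min\Big\{1,\ \log\frac{r_t(i)}{r_{t-1}(i)}\Big\}.$$
The logarithms telescope, with $r_0(i)=N$ and $r_T(i)\le T/\lambda$. ∎

**Step 3.** We next bound the realized loss of the learner.

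**Lemma 11.** *With probability at least $1-Je^{-\lambda}$,*
$$\sum_t\ell_t(a_t)\le\sum_t\langle p_t,z_t+b_t\rangle+16\lambda\beta_{T+1}.$$

*Proof.* Since $\langle p_t,\mu_t\rangle=\langle P_t,m_t\rangle$, we can write
$$\ell_t(a_t)-\langle p_t,z_t+b_t\rangle=\nu+\underbrace{\Big(D_t-\frac{PD_t}{\pi}\Big)}_{\text{tilt}}+\underbrace{\Big(\frac{PD_t}\pi-\langle p_t,\widehat d_t\rangle\Big)}_{\text{bias}}.$$
By (F2)–(F4), the bias equals
$$\sum_{i\in H_t}\frac{p_t(i)\gamma_t(i)D_t^2}{\pi\,(\pi+\gamma_t(i)D_t)}\le8\sum_{i\in H_t}p_t(i)\theta_t(i)\frac{D_t^2}{P^2}\le8\lambda\Delta_t .$$
By (F2) and $\kappa_t\le\omega_t/\beta_t$, the tilt equals
$$-\frac{\kappa_t\nu D_t}{1-\kappa_t\nu}\le2\kappa_t|\nu||D_t|\le\frac{\kappa_t\nu^2}4+4\kappa_tD_t^2\le\frac{\kappa_t\nu^2}4+4\lambda\Delta_t .$$
Thus the left side is at most $X_t+12\lambda\Delta_t$, where $X_t:=\nu+\kappa_t\nu^2/4$.

For $|x|<1$ we have $x+x^2/4\le-\log(1-x)$. Indeed, the right side minus the left side vanishes at $0$ and has derivative $x(1+x)/(2(1-x))$. Taking $x=\kappa_t\nu$ gives
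$$\mathbb E_te^{\kappa_tX_t}\le\sum_a\frac{\pi_t(a)}{1-\kappa_t\nu_t(a)}=\sum_aP_t(a)=1 .$$
By Lemma 7, with the stated probability $\sum_tX_t\le2\lambda/\kappa_T\le4\lambda\beta_T$. Finally, $\sum_t\Delta_t\le\beta_{T+1}$. ∎

**Step 4.** The following bound is deterministic. Its first half is the usual analysis of optimistic FTRL.

**Lemma 12.** *For every $q\in\Omega$,*
$$\sum_t\langle p_t,z_t\rangle\le\langle q,Z_T\rangle+\psi_T(q)+16\lambda\beta_{T+1}+\frac12\sum_t\langle p_t,b_t\rangle .$$

*Proof.* Both sums in the definition of $\psi_t$ are nonnegative on $\Omega$, since they are multiples of relative entropies. With $\psi_0:=0$, we therefore have $\psi_t\ge\psi_{t-1}$ on $\Omega$. Let $\mathrm{Br}_t$ be the Bregman divergence of $\psi_t$, and define
$$\Phi_t:=\min_{p\in\Omega}\big\{\langle p,Z_t\rangle+\psi_t(p)\big\},\qquad S_t:=\max_{p\in\Omega}\big\{\langle p_t-p,\ \widehat d_t-b_t\rangle-\mathrm{Br}_t(p,p_t)\big\}.$$
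First-order optimality of $p_t$ gives, for every $p\in\Omega$,
$$\langle p,Z_{t-1}+\mu_t\rangle+\psi_t(p)\ge\langle p_t,Z_{t-1}+\mu_t\rangle+\psi_t(p_t)+\mathrm{Br}_t(p,p_t).$$
Add $\langle p,\widehat d_t-b_t\rangle$ to both sides and minimize over $p$. This gives $\Phi_t\ge\Phi_{t-1}+\langle p_t,z_t\rangle-S_t$. Since $\Phi_0=0$,
$$\sum_t\langle p_t,z_t\rangle\le\langle q,Z_T\rangle+\psi_T(q)+\sum_tS_t .$$
It remains to show that $S_t\le16\lambda\Delta_t+\frac12\langle p_t,b_t\rangle$.

The divergence $\mathrm{Br}_t$ is the sum over coordinates of $\beta_t\phi_1+128\lambda\phi_2$, where
$$\phi_1(v,p)=v\log\frac vp-v+p\ge0,\qquad \phi_2(v,p)=\frac vp-1-\log\frac vp\ge0 .$$
For scalars $p,\beta,w>0$, setting the derivative in $v$ to zero gives
$$\sup_{v>0}\{(p-v)x-\beta\phi_1(v,p)\}=\beta p\Big(e^{-x/\beta}-1+\frac x\beta\Big)\le\frac{px^2}\beta\qquad\text{if }|x|\le\beta,\tag{2}$$
$$\sup_{v>0}\{(p-v)x-w\phi_2(v,p)\}=px-w\log\Big(1+\frac{px}w\Big)\le\frac{p^2x^2}w\qquad\text{if }|px|\le\frac w2.\tag{3}$$
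Drop the constraint $p\in\Omega$ in $S_t$, and maximize each coordinate separately. Within a coordinate, assign $64\lambda\phi_2$ to the bonus and $\beta_t\phi_1+64\lambda\phi_2$ to the estimator, and maximize these two parts separately too.

*The bonus.* By Lemma 10, (3) applies with $x=-b_t(i)$ and $w=64\lambda$. It gives at most $(p_t(i)b_t(i))^2/(64\lambda)\le p_t(i)b_t(i)/2$.

*The estimator.* Experts outside $H_t$ contribute zero. For $i\in H_t$, put $p=p_t(i)$ and $x=\widehat d_t(i)$, so that $|px|\le8$ by (F3).

- If $p\ge8/\beta_t$, then $|x|\le\beta_t$, and (2) gives at most $px^2/\beta_t=\theta_t(i)px^2$.
- If $p<8/\beta_t$, then (3) with $w=64\lambda$ gives at most $p^2x^2/(64\lambda)\le\theta_t(i)px^2$.

By (F3), $x^2\le16D_t^2/P^2$. By (F4), these contributions sum to at most $16\lambda\Delta_t$. ∎

**Step 5.** Sums weighted by $\omega_t$ concentrate, because the weights are truncated.

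**Lemma 13.** *Let $f_t\in[0,4]^K$ be $\mathcal G_t$-measurable, and let $x>0$. With probability at least $1-Je^{-x}$,*
$$\sum_t\omega_tf_t(a_t)\le3\sum_t\|f_t\|_1+8x\beta_T .$$

*Proof.* Fix $k\in[J]$, and let
$$X_t:=2^{-k-2}f_t(a_t)\min\{1/P_t(a_t),\,2^k\}\in[0,1].$$
By (F2), $\mathbb E_tX_t\le\frac32\,2^{-k-2}\|f_t\|_1$. Since $e^X\le1+2X$ on $[0,1]$, we have $\mathbb E_t\exp(X_t-2\mathbb E_tX_t)\le1$. Markov's inequality then gives, with probability at least $1-e^{-x}$,
$$\sum_tf_t(a_t)\min\{1/P_t(a_t),\,2^k\}\le3\sum_t\|f_t\|_1+2^{k+2}x .$$
Take a union bound over $k$. By (F1), some $k\in[J]$ satisfies $\beta_T\le2^k<2\beta_T$. For this $k$, the minimum is at least $\omega_t$ in every round. ∎

#### A.1.1 Completing the Proof

Let $i^*$ be a best expert, and put $\alpha:=N\lambda/T\le1$. Let $q$ place mass $1-\alpha$ on $i^*$ and spread the remaining mass uniformly over $[N]$. Then $q\in\Omega$, and
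$$\langle q,L_T\rangle\le L_T(i^*)+2N\lambda,\qquad \psi_T(q)\le\lambda\beta_T+128\lambda N\Gamma .$$
On the events of Lemmas 9 and 11, we chain Lemmas 11, 12, 10 and 9 to get
$$\begin{aligned}\sum_t\ell_t(a_t)&\le\langle q,Z_T\rangle+\psi_T(q)+32\lambda\beta_{T+1}+48\lambda N\Gamma\\&\le L_T(i^*)+37\lambda\beta_{T+1}+176\lambda N\Gamma+34\lambda N.\end{aligned}$$
So with probability at least $1-(N+1)Je^{-\lambda}$,
$$\mathfrak R_T\le37\lambda\beta_{T+1}+176\lambda N\Gamma+34\lambda N.\tag{4}$$

By (F1), $\Delta_t\le\beta_t$, so $\beta_{t+1}^2-\beta_t^2\le3\beta_t\Delta_t=3\omega_tD_t^2/\lambda$. Summing over $t$,
$$\lambda\beta_{T+1}^2\le16\lambda+3\sum_t\omega_tD_t^2 .\tag{5}$$
Apply Lemma 13 with $f_t(a)=d_t(a)^2$ and $x=\lambda$. On its event, (5) gives $\beta_{T+1}^2\le16+9V_T/\lambda+24\beta_{T+1}$, and hence
$$\beta_{T+1}\le28+3\sqrt{V_T/\lambda}.$$
Substitute this into (4). Since $N\ge2$, we have $37\cdot28\,\lambda\le518N\lambda$. Both $\Gamma$ and $1$ are at most $\log(e+T/(N\lambda))$, and $176+34+518=728$. This is the stated bound. The total failure probability is at most $(N+2)Je^{-\lambda}\le\delta$. ∎

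### A.2 Proof of Theorem 2

Here $N=K$, and we may again assume $T\ge K\lambda$. The hints (1) lie in $[-1,1]^K$ and depend only on the past, so (4) and (5) remain valid. We first compare these hints with any fixed vector.

**Lemma 14.** *For every $v\in\mathbb R^K$,*
$$\sum_t\omega_tD_t^2\le2\sum_t\omega_t\big(\ell_t(a_t)-v(a_t)\big)^2+8K\beta_T .$$

*Proof.* Fix an arm $a$ that is played at least once. Let $x_1,\dots,x_n$ be its observed losses, and $w_1,\dots,w_n\le\beta_T$ the corresponding weights $\omega_t$. Let $W_j:=w_1+\dots+w_j$, and let $\bar x_j$ be the weighted mean of the first $j$ losses, with $W_0=\bar x_0=0$. Arm $a$ contributes $\sum_jw_j(x_j-\bar x_{j-1})^2$ to the left side.

The function $F_j(y):=\sum_{l\le j}w_l(x_l-y)^2$ satisfies
$$F_j(y)=\min F_{j-1}+W_{j-1}(y-\bar x_{j-1})^2+w_j(y-x_j)^2 .$$
Minimizing over $y$ and summing over $j$ gives
$$\sum_j\frac{w_jW_{j-1}}{W_j}(x_j-\bar x_{j-1})^2=\min F_n\le F_n(v(a)).$$
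Call $j$ *heavy* if $w_j>W_{j-1}$. The other indices have $W_{j-1}/W_j\ge1/2$, so together they contribute at most $2F_n(v(a))$. If $j$ is the last heavy index, the heavy indices have total weight at most $W_j<2w_j\le2\beta_T$. They therefore contribute at most $8\beta_T$. Now sum over the arms. ∎

The mean $\bar\ell$ depends on the learner's actions, so we pass to a grid. Let $G$ be the set of $v\in[-1,1]^K$ with $Tv\in\mathbb Z^K$. Then $|G|=(2T+1)^K$. For each $v\in G$, apply Lemma 13 with
$$f_t(a)=(\ell_t(a)-v(a))^2,\qquad x=\lambda+K\log(2T+1).$$
All these inequalities hold together with probability at least $1-Je^{-\lambda}$.

On this event, take the grid point $v$ nearest to $\bar\ell$. It satisfies
$$\sum_t\|\ell_t-v\|_2^2=Q_T+T\|\bar\ell-v\|_2^2\le Q_T+K/T\le Q_T+1 .$$
Lemma 14 and (5) now give
$$\lambda\beta_{T+1}^2\le16\lambda+18(Q_T+1)+(48x+24K)\beta_{T+1}.$$
Solving this quadratic inequality,
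$$\lambda\beta_{T+1}=O\big(\sqrt{\lambda Q_T}+\lambda+K\log T\big).$$
Finally, $\log T=\Gamma+\log(K\lambda)\le\Gamma+2\lambda$. Substituting into (4) proves the bound. The failure probability is again at most $(K+2)Je^{-\lambda}\le\delta$. ∎

## Appendix B. Proofs of Section 3.2

### B.1 Proof of Theorem 5

We speak of gains $-\ell_t(a)\in[0,1]$. By averaging, the learner's guarantee also holds for a random sequence drawn independently of its random seed. Take $\delta_0\le e^{-10}$, so that $\Lambda\ge10$. The theorem follows from two lemmas, in which all constants are positive and universal.

**Lemma 15.** *If $\delta_0$ is small enough, then:*

1. *$B\ge c_1\min\{T,\sqrt{T\Lambda}\}$.*
2. *If $s\ge2$ and $T\ge C_1s\Lambda$, then $B\ge c_1\sqrt{sT\Lambda}$.*

**Lemma 16.** *Let*
$$n:=\Big\lfloor\log_2\frac1{8\delta}\Big\rfloor,\qquad\tau_0:=\lceil10(B+n)\rceil+105,\qquad M:=\Big\lfloor\log_2\frac T{\tau_0}\Big\rfloor .$$
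*If $M\ge1$, then $B\ge(K-1)Mn/32$.*

*Proof of Theorem 5.* We first show that
$$B=\Omega\big(\min\{T,\ K\Lambda\log(e+T/(K\Lambda))\}\big).\tag{6}$$
If $T\le\Lambda$, this follows from item 1 of Lemma 15. Otherwise that item gives $B\ge c_1\Lambda$. Since $\Lambda\le n\le2\Lambda$, we get $\tau_0\le C_2B$ for a constant $C_2$.

If $T<4C_2B$, then (6) holds. Otherwise $M\ge\frac12\log_2(T/(C_2B))\ge1$. Put $x:=T/(K\Lambda)$ and $y:=B/(K\Lambda)$. Lemma 16 gives, for a constant $c_2$,
$$y\ge c_2\log\frac x{C_2y}\ge c_2 .$$
Thus $x\le C_2ye^{y/c_2}$. As $y\ge c_2$, this implies $\log(e+x)=O(y)$, which proves (6).

Next, $B=\Omega(\min\{T,\sqrt{sT\Lambda}\})$. Lemma 15 gives this unless $s\ge2$ and $T<C_1s\Lambda$. In that case $T<C_1K\Lambda$, and (6) already gives $B=\Omega(T)$. Averaging the two lower bounds proves the theorem. ∎

*Proof of Lemma 15.* For item 1, let a fair coin decide in each round which of arms 1 and 2 pays $1$. All other gains are zero. The best arm earns at least $T/2$. Count each pull of an arm other than 1 or 2 as a guess of arm 1. Whether the guesses are correct is then a sequence of independent fair coins, and the learner earns at most the number of correct guesses.

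Split the rounds into $k:=\min\{T,\lfloor\Lambda/3\rfloor\}$ blocks, each of length at least $T/(2k)$. A sum $S$ of $l$ independent uniform signs has $\mathbb ES^2=l$ and $\mathbb ES^4\le3l^2$. The Paley–Zygmund inequality and symmetry give $\Pr[S\le-\sqrt l/2]\ge3/32$. So with probability at least $(3/32)^k>e^{-3k}\ge\delta$, every block of length $l$ has at most $l/2-\sqrt l/4$ correct guesses. The regret is then at least $\sqrt{kT}/6$, which proves item 1.

For item 2, we use Theorem 1 of Gerchinovitz and Lattimore (2016), in the following form.

> There are universal constants $c',C',\delta'>0$ with this property. Let $s\ge2$, $\delta\le\delta'$ and $T\ge C's\log(1/\delta)$. For every $s$-armed bandit algorithm, there is a fixed sequence of losses in $[0,1]^s$ on which its regret is at least $c'\sqrt{sT\log(1/\delta)}$ with probability greater than $\delta$.

Given an $s$-armed problem with losses $\ell'_t$, present our learner with gains $1-\ell'_t(a)$ on the first $s$ arms and zero on the others. When it asks for one of the others, play arm 1 and report zero. The resulting $s$-armed algorithm has regret at most that of our learner. Hence $B\ge c'\sqrt{sT\Lambda}$. ∎

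*Proof of Lemma 16.* Let $\tau_j:=2^j\tau_0$. For $0\le j<M$, define the window $I_j:=\{\tau_j+1,\dots,\tau_{j+1}\}\subseteq[T]$, which has $\tau_j$ rounds. Let $\xi_1,\dots,\xi_T$ be independent fair bits.

- In the *base* environment, arm 1 pays $\xi_t/8$ and the other arms pay zero.
- For $a\ge2$, the *planted* environment $(a,j)$ agrees with the base up to round $\tau_{j+1}$, except that arm $a$ pays $1-\xi_t$ for $t\in I_j$. After round $\tau_{j+1}$, all arms pay zero.

All these sequences are 1-sparse. We run the learner in all environments with the same seed and the same bits.

The *base run* consists of the seed, the actions and the observations in the base environment. For a fixed seed, a given run occurs exactly when the bits take prescribed values in the rounds where that run pulls arm 1. So conditionally on the base run, the bits of all other rounds are independent and fair.

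*Every arm is checked in every window.* Fix $(a,j)$, and let $U$ be the set of rounds of $I_j$ in which the base run pulls $a$. Define the event
$$F:=\Big\{|U|\le n\ \text{ and }\sum_{t\in I_j\setminus U}(1-\xi_t)\ge0.4\tau_j-n\Big\}.$$
By Hoeffding's inequality, $\sum_{t\in I_j}(1-\xi_t)<0.4\tau_j$ has probability at most $e^{-0.02\tau_j}<1/8$. Hence
$$\Pr[F]\ge\Pr[|U|\le n]-1/8.$$

The event $F$ is determined by the base run and the bits outside $U$. So with probability at least $2^{-n}\Pr[F]$, the event $F$ occurs and $\xi_t=1$ for all $t\in U$.

In that case, induction on $t$ shows that the planted run has the same actions and observations as the base run through round $\tau_{j+1}$. The learner then earns at most $\tau_{j+1}/8=\tau_j/4$ in the planted environment, while arm $a$ earns at least $0.4\tau_j-n$. The regret is at least $0.15\tau_j-n>B$.

The learner's guarantee forces $2^{-n}\Pr[F]\le\delta$, so $\Pr[F]\le1/8$. Therefore $\Pr[|U|\le n]\le1/4$.

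*The checks are costly.* By Markov's inequality, with probability at least $1/2$, at least half of the $(K-1)M$ pairs $(a,j)$ have $|U|>n$. The base run then pulls arms other than 1 at least $(K-1)Mn/2$ times.

Conditionally on the base run, at least half of these rounds have $\xi_t=1$ with probability at least $1/2$. Each such round adds $1/8$ to the regret in the base environment, and no round subtracts from it. So that regret is at least $(K-1)Mn/32$ with probability at least $1/4>\delta$. This proves the lemma. ∎
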